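# A SHORT PROOF OF THE STEP ESTIMATES FOR A WEIGHTED PATH-FOLLOWING METHOD

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Kebbiche and Benterki on weighted path-following for linearly constrained convex programming, with a better constant and one necessary correction. For every twice differentiable convex objective, a full Newton step from a neighborhood of the weighted path preserves positivity, primal feasibility and the proximity inequality. It also multiplies the weighted gap by at most $1-\eta/(5\sqrt n)$, where $\eta$ is the smallest weight. The remaining assertion of the theorem, dual feasibility, holds for quadratic objectives, and an example shows that it is false in general. If the gradient is not linearized, the same proof gives the entire theorem for every differentiable convex objective, but each step then requires a nonlinear solve.

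*AMS 2010 Subject Classification:* 90C25, 90C30, 90C51.

*Key words:* linearly constrained convex programming, weighted central path, primal-dual interior point method, full Newton step, complexity analysis.

## 1. INTRODUCTION

Short-step primal-dual methods have a well established theory for linear programming [9], convex quadratic programming [7] and monotone linear complementarity problems [4]. They must start near the central path. Weights in the barrier remove this requirement, since they can be chosen so that the path passes through a given strictly feasible point. Ding and Li [1] used weighted barriers for complementarity problems, and Kebbiche and Benterki [3] used them for linearly constrained convex programs.

The main result of [3], its Theorem 4.1, states that a full Newton step stays in a neighborhood of the weighted path and multiplies the weighted gap by at most $1-\eta/(6\sqrt n)$. Its proof uses three lemmas, a system of inequalities for the parameters and the minimization of an auxiliary function. The simplest related analyses that we know treat equal weights: those of Wright [9, Chapter 5] and Mehlhorn and Saxena [5] for linear programs, and that of Gondzio [2] for quadratic programs.

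Here we derive the theorem from a single estimate: the positive entries of the second-order error have a small sum. Positivity, proximity and the decrease of the gap then take about two lines each. The ingredients are classical, and Remark 4.1 gives their sources and explains what is saved. No outside result on interior point methods is used in the proofs.

One assertion of [3, Theorem 4.1] cannot be proved as stated. Membership in the neighborhood includes a dual equation, which the Newton step need not preserve when the objective is not quadratic. We prove every other assertion in the original generality and give the exact condition for this one. We also restore it for all differentiable convex objectives by modifying the step. For a method that solves only linear systems, under a scaled Lipschitz condition on the objective, see Zhu [10].

Sections 2 and 3 describe the problem and the method. Section 4 contains the convergence proof, Section 5 the counterexample, and Section 6 some closing remarks. Throughout, $\|\cdot\|$ is the Euclidean norm and $e=(1,\dots,1)^t$. The diagonal matrices formed from the vectors $x,s,r,\widehat x$ are written $X,S,R,\widehat X$.

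## 2. THE PRIMAL-DUAL SETTING

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, let $A$ be an $m\times n$ matrix of rank $m$, and let $b\in\mathbb R^m$. The problem is

$$(P)\qquad \min\{f(x):\ Ax=b,\ x\ge 0\},$$

and its strictly feasible primal-dual points form the set

$$F_{int}=\{(x,y,s):\ Ax=b,\ A^ty+s=\nabla f(x),\ x>0,\ s>0\}.$$

If $(x,y,s)\in F_{int}$ and $z$ is feasible for $(P)$, convexity gives

$$f(x)-f(z)\le\nabla f(x)^t(x-z)=s^t(x-z)\le x^ts. \tag{2.1}$$

So it suffices to drive the products $x_is_i$ to zero while remaining in $F_{int}$.

## 3. THE WEIGHTED CENTRAL PATH METHOD

As in [3], fix weights $r>0$ with $\|r\|=\sqrt n$, and put $\eta=\min_i r_i\le1$. The weighted central path consists of the points of $F_{int}$ at which $Xs$ is a multiple of $r$. The weighted gap and the neighborhood of the path are

$$\mu(x,s)=\frac{x^tRs}{n},\qquad C_r(\theta)=\{(x,y,s)\in F_{int}:\ \|Xs-\mu(x,s)r\|\le\theta\mu(x,s)\}.$$

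The vector $Xs-\mu(x,s)r$ is orthogonal to $r$. Hence, for every real $\tau$,

$$\|Xs-\tau r\|^2=\|Xs-\mu(x,s)r\|^2+n\,(\mu(x,s)-\tau)^2. \tag{3.1}$$

We allow any $\theta\in(0,\eta/3]$ and set $\beta=1-\theta/\sqrt n$. The value used in [3] is

$$\theta^*=\Big(1-\frac{\sqrt2}{2}\Big)\eta,\qquad\text{which satisfies}\qquad \frac{4\eta}{15}<\theta^*<\frac\eta3 .$$

At a point $(x,y,s)\in F_{int}$ with $\mu=\mu(x,s)$, the step solves

$$\begin{cases}A\Delta x=0,\\ A^t\Delta y+\Delta s=G(\Delta x),\\ S\Delta x+X\Delta s=\beta\mu r-Xs,\end{cases} \tag{3.2}$$

and the new point is $(\widehat x,\widehat y,\widehat s)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$. We consider two choices of $G$.

- The *Newton step*, for twice differentiable $f$, takes $G(d)=\nabla^2f(x)d$. This is the step analyzed in [3].
- The *implicit step* takes $G(d)=\nabla f(x+d)-\nabla f(x)$. The idea of leaving a monotone operator unlinearized in path-following is known; see [8].

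The two steps coincide when $f$ is quadratic.

In both cases (3.2) has a unique solution. Indeed, $G=\nabla g$ for a convex function $g$, namely $\frac12d^t\nabla^2f(x)d$ or $f(x+d)-\nabla f(x)^td$. After $\Delta s$ is eliminated, (3.2) is the Lagrange system of the strongly convex problem

$$\min\Big\{g(d)+\tfrac12d^tX^{-1}Sd-d^tX^{-1}(\beta\mu r-Xs):\ Ad=0\Big\}.$$

Its minimizer $\Delta x$ exists and is unique, and the multiplier $\Delta y$ is unique because $A$ has rank $m$.

**Algorithm**

**Initialization.** Take $\varepsilon>0$ and $(x^0,y^0,s^0)\in F_{int}$. Set $r=\sqrt n\,X^0s^0/\|X^0s^0\|$, choose $\theta\in(0,\eta/3]$, and set $k=0$.

**While** $(x^k)^tRs^k>\varepsilon$ **do**

- solve (3.2) at $(x^k,y^k,s^k)$;
- set $(x^{k+1},y^{k+1},s^{k+1})=(\widehat x,\widehat y,\widehat s)$ and increase $k$ by one.

**End While**

## 4. CONVERGENCE OF THE ALGORITHM

All the estimates are contained in one lemma, which involves neither $f$ nor $A$.

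**Lemma 4.1.** *Let $0<\theta\le\eta/3$ and $\beta=1-\theta/\sqrt n$. Let $x,s>0$ and $\mu=\mu(x,s)$, and suppose that*

$$\|Xs-\mu r\|\le\theta\mu,\qquad S\Delta x+X\Delta s=\beta\mu r-Xs,\qquad \Delta x^t\Delta s\ge0 .$$

*Put $\widehat x=x+\Delta x$, $\widehat s=s+\Delta s$ and $\mu^+=\mu(\widehat x,\widehat s)$. Then $\widehat x,\widehat s>0$ and*

$$\mu^+\le\Big(1-\frac{3\theta}{4\sqrt n}\Big)\mu,\qquad \|\widehat X\widehat s-\nu r\|\le\theta\nu\quad\text{for both }\nu=\beta\mu\text{ and }\nu=\mu^+ .$$

*Proof.* Dividing $s$ and $\Delta s$ by $\mu$, we may assume $\mu=1$. Put $h=\beta r-Xs$ and $p_i=\Delta x_i\Delta s_i$, so that $\widehat X\widehat s=\beta r+p$. We have $\|h\|^2\le2\theta^2$ by (3.1), and $x_is_i\ge r_i-\theta\ge2\theta$. Therefore

$$p_i=\frac{(s_i\Delta x_i)(x_i\Delta s_i)}{x_is_i}\le\frac{h_i^2}{4x_is_i}\le\frac{h_i^2}{8\theta}.$$

Let $P$ be the sum of the positive entries of $p$, and $-N$ the sum of its negative entries. Summing the last bound over the positive entries, and using $P-N=\Delta x^t\Delta s\ge0$, we get

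$$N\le P\le\theta/4. \tag{4.1}$$

*Decrease.* Since $0<r_i\le\sqrt n$, the number $\mu^+-\beta=r^tp/n$ lies between $-N/\sqrt n$ and $P/\sqrt n$. So $|\mu^+-\beta|\le\theta/(4\sqrt n)$. This gives the upper bound for $\mu^+$, and also $\min(\beta,\mu^+)\ge1-5\theta/4>1/2$.

*Proximity.* By (3.1) and (4.1),

$$\|\widehat X\widehat s-\mu^+r\|\le\|\widehat X\widehat s-\beta r\|=\|p\|\le P+N\le\theta/2\le\theta\min(\beta,\mu^+).$$

*Positivity.* Proximity gives $\widehat x_i\widehat s_i\ge\beta(r_i-\theta)>0$, so $\widehat x_i$ and $\widehat s_i$ have the same sign. This sign is positive because $s_i\widehat x_i+x_i\widehat s_i=x_is_i+\beta r_i>0$. $\square$

**Theorem 4.1.** *Let $f$ be convex and differentiable, let $0<\theta\le\eta/3$, and let $(x,y,s)\in C_r(\theta)$ with $\mu=\mu(x,s)$. Let $(\widehat x,\widehat y,\widehat s)$ be given by the implicit step or, if $f$ is twice differentiable, by the Newton step. Then:*

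1) *$A\widehat x=b$, $\widehat x>0$, $\widehat s>0$, and $\|\widehat X\widehat s-\nu r\|\le\theta\nu$ for both $\nu=\beta\mu$ and $\nu=\mu(\widehat x,\widehat s)$.*

2) *$\widehat x^tR\widehat s\le\big(1-\frac{3\theta}{4\sqrt n}\big)x^tRs$. For $\theta=\theta^*$, the factor is less than $1-\frac{\eta}{5\sqrt n}$, and hence less than $1-\frac{\eta}{6\sqrt n}$.*

3) *$(\widehat x,\widehat y,\widehat s)\in C_r(\theta)$ if and only if $G(\Delta x)=\nabla f(\widehat x)-\nabla f(x)$. This always holds for the implicit step, and it holds for the Newton step when $f$ is quadratic.*

*Proof.* By (3.2) and convexity, $\Delta x^t\Delta s=\Delta x^tG(\Delta x)\ge0$. Lemma 4.1 and $A\Delta x=0$ now give 1) and 2). By 1), membership in $C_r(\theta)$ reduces to the equation $A^t\widehat y+\widehat s=\nabla f(\widehat x)$. Its left side is $\nabla f(x)+G(\Delta x)$, which proves 3). $\square$

**Theorem 4.2.** *Suppose that the algorithm uses Newton steps with a convex quadratic $f$, or implicit steps with any differentiable convex $f$. Disregard the stopping test. Then all iterates lie in $C_r(\theta)$, and*

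$$(x^k)^tRs^k\le\varepsilon\qquad\text{for all}\qquad k\ge\frac{4\sqrt n}{3\theta}\,\ln\frac{(x^0)^tRs^0}{\varepsilon}.$$

*For these $k$, the value $f(x^k)$ exceeds the infimum of $(P)$ by at most $\varepsilon/\eta$. The coefficient of the logarithm is less than $5\sqrt n/\eta$ for $\theta=\theta^*$, and equals $4\sqrt n/\eta$ for $\theta=\eta/3$.*

*Proof.* The initial point lies on the weighted path by the choice of $r$. With $c=3\theta/(4\sqrt n)$, Theorem 4.1 and induction show that the iterates stay in $C_r(\theta)$ and that

$$(x^k)^tRs^k\le(1-c)^k(x^0)^tRs^0\le\exp(-ck)\,(x^0)^tRs^0. \tag{4.2}$$

The bound on $k$ follows. The bound on $f(x^k)$ follows from (2.1) and $\eta\,x^ts\le x^tRs$. $\square$

Theorem 4.2 of [3] takes the contraction as a hypothesis. It is therefore (4.2) with $c=\eta/(6\sqrt n)$, and holds for any $f$. The constant in its $O(\cdot)$ bound depends on $\eta$.

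*Remark 4.1.* Splitting the products $\Delta x_i\Delta s_i$ by sign is a standard way to bound their norm; see Mizuno, Todd and Ye [6] and [9, Lemma 5.3]. The closest argument to ours is that of Gondzio [2, Section 3], who combines this splitting with the case $r=e$ of (3.1), and also allows inexact directions. The positivity argument is that of [5, Claim 5]. A compact $\ell_1$ estimate for linear programs, due to Karrenbauer, also appears in [5].

The saving comes from applying (4.1) directly to the weighted gap, where the positive and negative entries of $p$ act in opposite directions. Passing through the bound $\|p\|\le\theta/2$ and the Cauchy–Schwarz inequality would give only the factor $1-\theta/(2\sqrt n)$, which at $\theta^*$ is weaker than the claim of [3]. The direct bound leaves enough room to replace $\eta-\theta$ by $2\theta$ at the outset. No system of conditions on the parameters then has to be solved, and nothing has to be optimized. The proof also does without the scaled directions of [2, 3, 9] and the analysis along the whole step in [2, 9].

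*Remark 4.2.* The proof of [3, Lemma 4.3] uses the inequality $\sum p_i^2\le(\sum p_i)^2$, which can fail when the $p_i$ have mixed signs. Estimate (4.1) replaces that step.

## 5. A NUMERICAL EXAMPLE

We show that the condition in Theorem 4.1, part 3), can fail for the Newton step. Take $n=2$, $A=(1,-1)$, $b=0$, and the convex polynomial

$$f(x)=\sum_{i=1}^2\big(x_i+32(x_i-1)^4\big).$$

The point $x=s=e$, $y=0$ lies on the central path, with $r=e$ and $\eta=\mu=1$. Let $\theta=\theta^*$ and put

$$\gamma=1-\beta=\frac{\sqrt2-1}{2}>\frac15 .$$

Since $\nabla^2f(e)=0$, the Newton step is $\Delta x=-\gamma e$, $\Delta y=0$, $\Delta s=0$. Hence

$$\nabla f(\widehat x)=(1-128\gamma^3)\,e<0 .$$

Because $Ae=0$, any solution of $A^ty'+s'=\nabla f(\widehat x)$ has $s'_1+s'_2<0$. Thus no choice of dual variables completes $\widehat x$ to a point of $F_{int}$.

So the first assertion of [3, Theorem 4.1] is false for this $f$. It fails both for the update $\widehat s=s+\Delta s$ used in the analysis of [3] and for the update $\widehat s=\nabla f(\widehat x)-A^t\widehat y$ used in its algorithm. Replacing $32$ by a sufficiently large constant gives a counterexample for any prescribed $\theta\in(0,1/3]$.

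The implicit step is $\Delta x=ae$, $\Delta y=0$, $\Delta s=128a^3e$, where $a$ is the real root of $a+128a^3=-\gamma$. The table compares the two steps, to three decimals. The bound on the new gap from Theorem 4.1 is $1-3\gamma/4\approx0.845$.

| Step | $\widehat x_i$ | $\widehat s_i=s_i+\Delta s_i$ | $\partial_if(\widehat x)$ | $\mu(\widehat x,\widehat s)$ | Dual feasible |
|---|---|---|---|---|---|
| Newton | 0.793 | 1.000 | −0.137 | 0.793 | no |
| Implicit | 0.904 | 0.888 | 0.888 | 0.804 | yes |

## 6. CONCLUSION

The step estimates of the weighted path-following method all follow from the bound $N\le P\le\theta/4$. For convex quadratic objectives, this proves the convergence theorems of [3] in full, with a better constant and for every $\theta\in(0,\eta/3]$. For other twice differentiable convex objectives, it proves every assertion about the Newton step except dual feasibility, which is false in general.

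The implicit step recovers the whole statement for all differentiable convex objectives. In that case our bound counts strongly convex subproblems, and we make no claim about the number of arithmetic operations.

## REFERENCES

[1] J. Ding and T. Li, *An algorithm based on weighted logarithmic barrier functions for linear complementarity problems.* Arab. J. Sci. Eng. **15** (1990), 679–685.

[2] J. Gondzio, *Convergence analysis of an inexact feasible interior point method for convex quadratic programming.* SIAM J. Optim. **23** (2013), 1510–1527; arXiv:1208.5960.

[3] Z. Kebbiche and D. Benterki, *A weighted path-following method for linearly constrained convex programming.* Rev. Roumaine Math. Pures Appl. **57** (2012), 245–256.

[4] M. Kojima, S. Mizuno and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems.* Math. Program. **44** (1989), 1–26.

[5] K. Mehlhorn and S. Saxena, *A still simpler way of introducing the interior-point method for linear programming.* arXiv:1510.03339.

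[6] S. Mizuno, M.J. Todd and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming.* Math. Oper. Res. **18** (1993), 964–981.

[7] R.D.C. Monteiro and I. Adler, *Interior path following primal-dual algorithms, part II: convex quadratic programming.* Math. Program. **44** (1989), 43–66.

[8] Q. Tran-Dinh, T. Sun and S. Lu, *Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms.* arXiv:1707.07403.

[9] S.J. Wright, *Primal-Dual Interior-Point Methods.* SIAM, Philadelphia, 1997.

[10] J. Zhu, *A path following algorithm for a class of convex programming problems.* Z. Oper. Res. **36** (1992), 359–377.
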